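\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\df}{\coloneqq}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Usm}{\mathfrak{U}_{\mathsf{sm}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tv}[1]{\bigl\lVert#1\bigr\rVert_{\mathsf{TV}}}

\begin{document}

\title[The rate of ergodicity of controlled $Q$-processes]
{A dimension-free bound with sharp exponent for the ergodicity of
controlled $Q$-processes in convex domains}
\author{Claude}
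\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a Brownian motion be steered by a stationary Markov drift of magnitude at most
$b$, and let $\lambda$ be its exit rate from a smooth convex domain of diameter at
most $R$. We prove that the $Q$-process and the law conditioned on survival converge
in total variation at rate at least $cR^{-2}\E^{-S}$, where
$S=2R\sqrt{b(b+\sqrt{2\lambda})}$, and both $c$ and the prefactor are absolute
constants. Examples show that $S$ cannot be replaced by a smaller multiple of itself
in a bound valid in all dimensions. In the plane, with $b>0$ and $R$ fixed and
$\lambda\to\infty$, the worst-case exponent is $(\sqrt{2/\pi}+o(1))S$.
\end{abstract}

\maketitle

\section{Introduction}

A diffusion conditioned to stay in a bounded domain forever is again a diffusion,
known as the $Q$-process. Its ergodic theory goes back to Pinsky \cite{Pin}. General
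criteria for its exponential convergence, and for that of the killed process to a
quasi-stationary distribution, are given in \cite{CV,CCV}. Arapostathis and Borkar
\cite{AB} brought these objects into the exit rate control problem of \cite{BB}.
They identify the exit rate with the mean energy of the drift added by the
conditioning, and show that the $Q$-process is geometrically ergodic under every
stationary policy. The constants in this ergodic theorem, and in the companion
estimate for the quasi-stationary distribution, depend on the policy and on the
domain in an unspecified way.

Here we ask how good these constants can be, for Brownian motion with a controlled
drift of magnitude at most $b$ in a smooth convex domain of diameter at most $R$.
The answer involves the exit rate $\lambda$ itself, through the quantity
\begin{equation}\label{E-S}
S\,=\,S(b,\lambda,R)\,\df\,2R\sqrt{b\bigl(b+\sqrt{2\lambda}\bigr)}\,.
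\end{equation}
Theorem~\ref{T3.1} bounds both total variation distances at time $t$ by
$2\exp(-cR^{-2}\E^{-S}t)$, for every stationary policy, starting point and dimension.
The drift is only assumed measurable, and need not be a gradient. The exponent is
sharp: by Theorem~\ref{T4.1}, in high dimension the rate can be as small as
$R^{-2}\E^{-(1-\delta)S}$, provided $\lambda\ge\delta b^2$ and $S$ is large.
Theorem~\ref{T4.2} shows that in the plane the worst-case exponent is asymptotic to
$\sqrt{2/\pi}\,S$ as $\lambda\to\infty$ with $b>0$ and $R$ fixed. In particular, an
arbitrarily weak control can make the $Q$-process arbitrarily slow in a suitable
planar convex domain of diameter at most one. This cannot happen for a reflected
diffusion, whose rate is bounded below in terms of $b$ and $R$ alone (see
\cite[Theorem~2.1]{AC}).

These results are also estimates for the gap in the Dirichlet spectrum of
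$\frac12\Delta+m\cdot\nabla$. For $m=0$ the sharp bound $3\pi^2/(2R^2)$ is due to
Andrews and Clutterbuck \cite{AC}; see \cite{SW} for the Ornstein--Uhlenbeck drift.
The closest result for nonsymmetric operators that we know of is that of Wolfson
\cite{Wol}. It requires a $C^3$ drift whose curl vanishes on the boundary, and the
bound depends on derivatives of the drift and, in general, on the principal
eigenfunction. Exponentially small lower bounds for the gaps of Schr\"odinger
operators with bounded potentials were found by Kirsch and Simon \cite{KS1,KS2}, with
the sharp exponent in dimension one. They do not cover our setting, where even a
gradient drift yields a potential that is only a distribution. Explicit rates of
convergence to quasi-stationarity for finite chains appear in \cite{DM}. Our examples
rely on the amplification of a small perturbation by a thin domain, which is also how
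negative curvature destroys the gap in \cite{BCN,KN}.

The lower bound rests on the convexity of the energy in the variational formula of
\cite{AB}. We drive two conditioned processes with one Brownian motion, and slide
from each to the other along the segment joining them. Convex combinations of
controlled paths were used by Borell \cite{Bor} and Lehec \cite{Leh} to prove geometric
inequalities, and coupling by a change of measure was used in \cite{ATW} to prove
Harnack inequalities. The additional point here is to sum the costs of the two
opposite passages. The eigenfunction and the exit rate then cancel, and so, on average,
does the lack of reversibility.

Section~\ref{S2} sets up the model and collects the facts on relative entropy that we
need. Section~\ref{S3} proves the lower bound. Section~\ref{S4} constructs the examples
and determines the planar constant.

\subsection{Notation}
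The Euclidean norm is $\abs{\,\cdot\,}$, and $\tau$ is the first exit time from the
domain $D$. For probability measures we write
$\norm{\mu-\mu'}_{\mathsf{TV}}\df\sup_A\abs{\mu(A)-\mu'(A)}$, and $\Ent(\mu\,|\,\mu')$
is the relative entropy. Recall that for bounded measurable $F$,
\begin{equation}\label{E-DV}
\int F\,\D\mu\,\le\,\Ent(\mu\,|\,\mu')+\log\int\E^{F}\,\D\mu'\,.
\end{equation}
For a kernel $K$ we write $Kf(x)=\int f(y)\,K(x,\D y)$.

\section{The controlled diffusion and its conditioned laws}\label{S2}

We use the model of \cite{AB} with the identity as diffusion matrix, that is,
\begin{equation}\label{E-sde}
\D X_t\,=\,m(X_t,U_t)\,\D t+\D W_t\,,\qquad \abs{m}\,\le\,b\,.
\end{equation}
Let $\Usm$ be the class of stationary policies $U_t=v(X_t)$. For $v\in\Usm$ put
$m_v(x)\df m(x,v(x))$ and $\Lg_v\df\frac12\Delta+m_v\cdot\nabla$, and let $\Prob^v_x$
be the law of the solution started at $x$. We only use that $m_v$ is a Borel field
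with $\abs{m_v}\le b$. Every such field occurs when $m(x,u)=u$ and $u$ ranges over the
closed ball of radius $b$. Throughout, $D\subset\RR^d$ is a convex domain with
$C^{2,1}$ boundary and diameter at most $R$.

A number $\nu\in\mathbb{C}$ is a Dirichlet eigenvalue if $\Lg_v\phi+\nu\phi=0$ for some
nonzero $\phi\in W^{2,p}(D)$, $p>d$, which vanishes on $\partial D$. In that case the
It\^o--Krylov formula gives
\begin{equation}\label{E-eig}
\Exp^v_x\bigl[\phi(X_t)\Ind_{\{t<\tau\}}\bigr]\,=\,\E^{-\nu t}\phi(x)\,.
\end{equation}
The principal eigenvalue $\lambda_v$ equals the exit rate
$-\lim_{t\to\infty}t^{-1}\log\Prob^v_x(\tau>t)$, see \cite{BB,AB}. Its eigenfunction
$\Psi_v$ is positive in $D$, and we normalize it by $\max\Psi_v=1$. The
\emph{spectral gap} is
\begin{equation*}
\gamma_v\,\df\,\inf\,\bigl\{\operatorname{Re}\nu-\lambda_v\,\colon
\nu\ne\lambda_v\text{ is a Dirichlet eigenvalue}\bigr\}\,.
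\end{equation*}
The $Q$-process has drift $m_v+\nabla\log\Psi_v$ and transition semigroup
\begin{equation*}
\widetilde P^v_tf(x)\,\df\,\frac{\E^{\lambda_vt}}{\Psi_v(x)}\,
\Exp^v_x\bigl[\Psi_v(X_t)f(X_t)\Ind_{\{t<\tau\}}\bigr]\,.
\end{equation*}
As $t\to\infty$, $\widetilde P^v_t(x,\cdot)$ converges to the invariant law
$\tilde\mu_v$, and $\Prob^v_x(X_t\in\cdot\,|\,t<\tau)$ converges to the
quasi-stationary distribution $\alpha_v$ \cite[Theorems~3.1 and~3.3]{AB}.

\begin{remark}
Replacing $X_t$ by $R^{-1}X_{R^2t}$ turns $(R,b,\lambda_v,\gamma_v)$ into
$(1,Rb,R^2\lambda_v,R^2\gamma_v)$ and leaves $S$ unchanged. \emph{We therefore take
$R=1$ in all lemmas and proofs.} A constant invertible diffusion matrix $\sigma$ is
reduced to \eqref{E-sde} by passing to $\sigma^{-1}X$. The index $v$ is dropped when
the policy is fixed.
\end{remark}

\subsection{Entropy and energy}
We say that a process $Y$ has \emph{excess drift} $w$ on a bounded time interval $I$ if
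\begin{equation*}
\D Y_r\,=\,\bigl(m(Y_r)+w_r\bigr)\,\D r+\D W_r\,,\qquad
\norm{w}_I^2\,\df\,\Exp\int_I\abs{w_r}^2\,\D r\,<\,\infty\,,
\end{equation*}
where $Y$ and $w$ are progressively measurable for a filtration in which $W$ is a
Brownian motion. Let $\Prob_Y$ be the law on $I$ of the diffusion with drift $m$ that
has the same initial distribution as $Y$. We use three standard facts.
\begin{itemize}
\item[(F1)] If $Y$ has excess drift $w$, then
$\Ent(\operatorname{Law}Y\,|\,\Prob_Y)\le\frac12\norm{w}_I^2$.
For $m=0$ this is \cite[Proposition~1]{Leh}, and the general case follows by
subtracting the expected logarithm of the Girsanov density.
\item[(F2)] Under a law of finite entropy relative to $\Prob_x$ on $[0,\theta]$, the
coordinate process has an excess drift $w$ adapted to its own filtration. For each
$r\le\theta$, the relative entropy of the restrictions to $[0,r]$ equals
$\frac12\norm{w}^2_{[0,r]}$. This is F\"ollmer's formula; see
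\cite[Theorems~2.1 and~2.3]{Leo}.
\item[(F3)] Two processes as in (F2) can be realized on one filtered space with the
same Brownian motion $W$, by making them conditionally independent given $W$. This is
the Yamada--Watanabe construction \cite[Section~5.3.D]{KaS}.
\end{itemize}

\subsection{The conditioned processes}
The two kinds of conditioning can be treated together. Fix $\varphi\in\{1,\Psi\}$ and
a horizon $\theta>0$, and set
\begin{equation*}
h_r(y)\,\df\,\E^{\lambda(\theta-r)}\,
\Exp_y\bigl[\varphi(X_{\theta-r})\Ind_{\{\theta-r<\tau\}}\bigr]\,,
\qquad 0\le r\le\theta\,.
\end{equation*}
Since $\Psi\le\varphi\le1$, we have
\begin{equation}\label{E-h}
\Psi(y)\,\le\,h_r(y)\,\le\,\E^{\lambda(\theta-r)}\,\Prob_y(\tau>\theta-r)\,.
\end{equation}
The \emph{conditioned process} started at $x\in D$ is the $D$-valued process whose law
on $[0,r]$, $r\le\theta$, has density
\begin{equation}\label{E-dens}
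\E^{\lambda r}\,\frac{h_r(X_r)}{h_0(x)}\,\Ind_{\{r<\tau\}}
\end{equation}
with respect to $\Prob_x$. It is Markov, and its transition kernels satisfy
$K^\theta_{r,r'}=K^{\theta-r}_{0,r'-r}$. We abbreviate $K^t\df K^t_{0,t}$. Thus
$K^t=\widetilde P_t$ if $\varphi=\Psi$, and
$K^t(x,\cdot)=\Prob_x(X_t\in\cdot\,|\,t<\tau)$ if $\varphi=1$.

The density \eqref{E-dens} is bounded, so its logarithm is integrable under the
conditioned law. By (F2), a conditioned process $X$ has an excess drift $w$, and
\begin{equation}\label{E-energy}
\tfrac12\norm{w}^2_{[r,r']}\,=\,\lambda(r'-r)+\Exp\log h_{r'}(X_{r'})
-\Exp\log h_r(X_r)\,,\qquad 0\le r<r'\le\theta\,.
\end{equation}
For the stationary $Q$-process the corresponding identity is
$\lambda=\frac12\int\abs{\nabla\log\Psi}^2\,\D\tilde\mu$, which is part of
\cite[Theorem~3.1]{AB}. For the $Q$-process started at a maximum point $x^*$ of $\Psi$,
\eqref{E-energy} gives
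\begin{equation}\label{E-star}
0\,\le\,\tfrac12\norm{w}^2_{[0,T]}\,=\,\lambda T+\Exp\log\Psi(X_T)\,\le\,\lambda T\,.
\end{equation}

\begin{lemma}\label{L2.1}
Let $\lambda_\circ$ be the exit rate of Brownian motion from $D$. Then
$\abs{\sqrt{2\lambda_v}-\sqrt{2\lambda_\circ}}\le b$ for all $v\in\Usm$.
\end{lemma}

\begin{proof}
Let $m$ and $m'$ be bounded drifts with $\abs{m-m'}\le b$, and mark the objects
associated with $m'$ by a prime. Relative to $m'$, the process in \eqref{E-star} has
excess drift $w+m-m'$. Its law is carried by $\{\tau>T\}$, so its entropy relative to
$\Prob'_{x^*}$ is at least $-\log\Prob'_{x^*}(\tau>T)$. By (F1) this entropy is at most
$\frac12(\sqrt{2\lambda}+b)^2T$. Hence $\sqrt{2\lambda'}\le\sqrt{2\lambda}+b$.
Apply this to $(m_v,0)$ and to $(0,m_v)$.
\end{proof}

\section{The rate of ergodicity}\label{S3}

Fix $v\in\Usm$ and put $k\df b+\sqrt{2\lambda}$, so that $S^2=4bk$. Both estimates of
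this section use the following construction. Let $X^0$ and $X^1$ be conditioned
processes, driven by the same Brownian motion as in (F3), with excess drifts $w^0$ and
$w^1$. Then $Z\df X^1-X^0$ has absolutely continuous paths, and $\abs{Z}\le1$. For
$s\in[0,1]$ define
\begin{equation*}
p(r,s)\,\df\,(1-s)\bigl(m(X^0_r)+w^0_r\bigr)+s\bigl(m(X^1_r)+w^1_r\bigr)
-m(X^0_r+sZ_r)\,,
\end{equation*}
and note that
\begin{equation}\label{E-p}
\abs{p(r,s)}\,\le\,(1-s)\abs{w^0_r}+s\abs{w^1_r}+2b\,.
\end{equation}
On a window $[t,t+T]$, with $s=(r-t)/T$, consider the two \emph{passages}
\begin{equation*}
Y^0_r\,\df\,X^0_r+sZ_r\,,\qquad Y^1_r\,\df\,X^0_r+(1-s)Z_r\,.
\end{equation*}
The process $Y^i$ leads from $X^i_t$ to $X^{1-i}_{t+T}$, and stays in $D$ by convexity.
The excess drifts of $Y^0$ and $Y^1$ are, respectively,
\begin{equation}\label{E-pass}
\hat w^0_r\,=\,p(r,s)+T^{-1}Z_r\,,\qquad \hat w^1_r\,=\,p(r,1-s)-T^{-1}Z_r\,.
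\end{equation}

\subsection{The survival probability}
We first control the effect of a starting point close to the boundary.

\begin{lemma}\label{L3.1}
Let $G\df20(1+k)$. Then
\begin{equation}\label{EL3.1A}
\E^{\lambda t}\,\Prob_x(\tau>t)\,\le\,\E^{G}\,\Psi(x)
\qquad\forall\,x\in D\,,\ t\ge1\,.
\end{equation}
Moreover, every conditioned process satisfies
\begin{equation}\label{EL3.1B}
\norm{w}^2_{[r,r']}\,\le\,2\lambda(r'-r)+4G\qquad\text{for }1\le r<r'\le\theta-1\,.
\end{equation}
\end{lemma}

\begin{proof}
Fix $T>0$ and let $\ell\df-\log\Prob_x(\tau>T)$. Let $X^0$ have law
$\Prob_x(\,\cdot\,|\,\tau>T)$, so that $\norm{w^0}^2_{[0,T]}=2\ell$, and let $X^1$ be
the $Q$-process started at $x^*$. By \eqref{E-star}, \eqref{E-p} and \eqref{E-pass}, the
passage $Y^0$ on $[0,T]$ satisfies
\begin{equation*}
\norm{\hat w^0}_{[0,T]}\,\le\,\sqrt{2\ell}+c\,,\qquad c\,\df\,2k\sqrt T+1/\sqrt T\,.
\end{equation*}
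The entropy of $Y^0$ relative to the $Q$-process started at $x$ is nonnegative.
Hence (F1), \eqref{E-dens} and \eqref{E-star} give
\begin{equation*}
0\,\le\,\tfrac12\bigl(\sqrt{2\ell}+c\bigr)^2-\lambda T-\Exp\log\Psi(X^1_T)+\log\Psi(x)
\,\le\,\tfrac43\ell+2c^2+\log\Psi(x)\,.
\end{equation*}
Thus $\Prob_x(\tau>T)\le\E^{3c^2/2}\Psi(x)^{3/4}$. Since
$\widetilde P_T(\Psi^{-1})(x)=\E^{\lambda T}\Prob_x(\tau>T)/\Psi(x)$, this implies
\begin{equation*}
\widetilde P_T(\Psi^{-1})\,\le\,\E^{A(T)}\,\Psi^{-1/4}\,,\qquad
A(T)\,\df\,13k^2T+3/T\,.
\end{equation*}
By Jensen's inequality, $\widetilde P_T(\Psi^{-q})\le\E^{qA(T)}\Psi^{-q/4}$ for
$0<q\le1$. Apply this successively with time $2^{-j}T$ and $q=4^{1-j}$, for
$j=1,\dots,n$, to obtain
\begin{equation*}
\widetilde P_{(1-2^{-n})T}(\Psi^{-1})\,\le\,
\Psi^{-4^{-n}}\exp\Bigl(\sum_{j\ge1}4^{1-j}A(2^{-j}T)\Bigr)
\,\le\,\Psi^{-4^{-n}}\,\E^{8k^2T+12/T}\,.
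\end{equation*}
Take $T=1/(1+k)$ and let $n\to\infty$. As $\Prob_x(\tau>t)$ is nonincreasing in $t$, we
get $\widetilde P_T(\Psi^{-1})\le\E^G$. The semigroup property extends this bound to
all later times, which proves \eqref{EL3.1A}.

For $r'\le\theta-1$ we have $h_{r'}\le\E^G$ by \eqref{E-h} and \eqref{EL3.1A}. For
$r\ge1$, Jensen's inequality and \eqref{E-dens} show that
\begin{equation*}
-\Exp\log h_r(X_r)\,\le\,\log\Exp\bigl[h_r(X_r)^{-1}\bigr]
\,=\,\log\frac{\E^{\lambda r}\,\Prob_x(\tau>r)}{h_0(x)}\,\le\,G\,.
\end{equation*}
Now \eqref{EL3.1B} follows from \eqref{E-energy}.
\end{proof}

One consequence is that neither mode of convergence can be faster than the spectral gap.

\begin{lemma}\label{L3.2}
Suppose that for one of the two choices of $\varphi$ there are $\kappa,\gamma>0$ with
$\tv{K^t(x,\cdot)-K^t(y,\cdot)}\le\kappa\E^{-\gamma t}$ for all $x,y\in D$ and $t>0$.
Then $\gamma\le\gamma_v$.
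\end{lemma}

\begin{proof}
Let $\phi$ be an eigenfunction with eigenvalue $\nu\ne\lambda$. The function
$\phi/\Psi$ is not constant, and it is bounded by \eqref{E-eig} and \eqref{EL3.1A}.
Again by \eqref{E-eig},
\begin{equation*}
\frac{K^t(\phi/\varphi)(x)}{K^t(\Psi/\varphi)(x)}\,=\,
\E^{-(\nu-\lambda)t}\,\frac{\phi(x)}{\Psi(x)}\,.
\end{equation*}
The denominator on the left equals $\Psi(x)/h_0(x)$, which is at least $\E^{-G}$ for
$t\ge1$. So the oscillation in $x$ of the left side is $O(\E^{-\gamma t})$, and
therefore $\operatorname{Re}\nu-\lambda\ge\gamma$.
\end{proof}

\subsection{Contraction in total variation}
The next lemma is the main step. It converts a bound on the mean magnitude of the
excess drift into a rate of convergence.

\begin{lemma}\label{L3.3}
Let $N\ge1$ and $a\ge0$. Suppose that every conditioned process with horizon
$\theta\ge N+3$ satisfies
\begin{equation}\label{EL3.3A}
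\Exp\int_r^{r+N}\abs{w_t}\,\D t\,\le\,aN\qquad\forall\,r\in[1,2]\,.
\end{equation}
Let $\Sigma\ge2\sqrt{b(b+a)}$. Then, for both choices of $\varphi$, all $x,y\in D$ and
all $t>0$,
\begin{equation}\label{EL3.3B}
\tv{K^t(x,\cdot)-K^t(y,\cdot)}\,\le\,2\E^{-\gamma t}\,,\qquad
\frac1\gamma\,\df\,8N(\Sigma+3)+\frac{4\,\E^{\Sigma+3}}{1+\Sigma}\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $X^0$ and $X^1$ be conditioned processes started at two points of $D$, with the
same $\varphi$ and the same horizon $\theta\ge N+3$. Put $T\df1/(1+\Sigma)$. For
$t\in[1,N+1]$, let $H^i(t)$ be the entropy of the law of the passage $Y^i$ on
$[t,t+T]$ relative to the law of $X^i$ on that window.

\emph{Step 1: the cost of the two passages.}
By (F1), \eqref{E-dens} and the Markov property,
\begin{equation*}
H^i(t)\,\le\,\tfrac12\norm{\hat w^i}^2_{[t,t+T]}-\lambda T
-\Exp\log h_{t+T}(X^{1-i}_{t+T})+\Exp\log h_t(X^i_t)\,.
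\end{equation*}
When we sum over $i$, the logarithmic terms can be regrouped according to the process
they involve. Then \eqref{E-energy} yields
\begin{equation}\label{PL3.3A}
H^0(t)+H^1(t)\,\le\,\frac12\sum_{i=0}^1
\Bigl(\norm{\hat w^i}^2_{[t,t+T]}-\norm{w^i}^2_{[t,t+T]}\Bigr)\,.
\end{equation}
By \eqref{E-p} and the convexity of the square,
$\abs{p(r,s)}^2+\abs{p(r,1-s)}^2\le\sum_i(\abs{w^i_r}+2b)^2$. Inserting
\eqref{E-pass} in \eqref{PL3.3A}, we therefore obtain
\begin{equation}\label{PL3.3B}
H^0(t)+H^1(t)\,\le\,\frac1T+4b^2T
+\Exp\int_0^1\Bigl(2bT\sum_{i=0}^1\abs{w^i_{t+sT}}+\chi(t+sT,s)\Bigr)\,\D s\,,
\end{equation}
where
\begin{align*}
\chi(r,s)&\,\df\,Z_r\cdot\bigl(p(r,s)-p(r,1-s)\bigr)\\
&\,=\,\bigl(s-\tfrac12\bigr)\frac{\D}{\D r}\abs{Z_r}^2
-Z_r\cdot\Bigl(m(X^0_r+sZ_r)-m\bigl(X^0_r+(1-s)Z_r\bigr)\Bigr)\,.
\end{align*}
The first expression shows that $\chi(r,1-s)=-\chi(r,s)$. The second shows that
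$\abs{\int_I\chi(r,s)\,\D r}\le\frac12+2b\abs{I}$ for every interval $I$. Consider
\begin{equation*}
\int_1^{N+1}\!\!\int_0^1\chi(t+sT,s)\,\D s\,\D t
\,=\,\int_0^1\!\int_{1+sT}^{N+1+sT}\chi(r,s)\,\D r\,\D s\,.
\end{equation*}
If the inner range on the right is replaced by $[1,N+1]$, the integral vanishes by
antisymmetry. The replacement affects two intervals of length at most $T$, so it
changes the value by at most $1+4bT\le3$; here we used $2b\le\Sigma$. Averaging
\eqref{PL3.3B} over $t$ and using \eqref{EL3.3A}, we conclude that
\begin{equation*}
\frac1N\int_1^{N+1}\bigl(H^0(t)+H^1(t)\bigr)\,\D t
\,\le\,\frac1T+4b(b+a)T+3\,\le\,2\Sigma+4\,.
\end{equation*}
After exchanging the labels if necessary, we may assume that
\begin{equation}\label{PL3.3C}
\frac1N\int_1^{N+1}H^0(t)\,\D t\,\le\,\Sigma+2\,.
\end{equation}

\emph{Step 2: overlap of the laws.}
Let $1-\epsilon$ be the total variation distance between the laws of $X^0_{N+2}$ and
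$X^1_{N+2}$, and choose a Borel set $B$ with
\begin{equation*}
\Prob(X^1_{N+2}\in B)-\Prob(X^0_{N+2}\in B)\,=\,1-\epsilon\,.
\end{equation*}
Put $f_r\df K^\theta_{r,N+2}\Ind_B$. Each $f_r(X^i_r)$ is a $[0,1]$-valued martingale
in the filtration of $X^i$. Hence $q(r)\df\Exp[f_r(X^0_r)^2]$ satisfies
$0\le q\le\Prob(X^0_{N+2}\in B)\le\epsilon$. For a path $y$ on $[t,t+T]$ let
\begin{equation*}
F_t(y)\,\df\,\bigl(f_{t+T}(y_{t+T})-f_t(y_t)\bigr)^2\,\in\,[0,1]\,.
\end{equation*}
The martingale property gives $\Exp F_t(X^0)=q(t+T)-q(t)$, and the integral of this
over $t\in[1,N+1]$ is at most $T\epsilon$. On the other hand, $Y^0$ leads from $X^0_t$
to $X^1_{t+T}$, so Jensen's inequality gives
$\Exp F_t(Y^0)\ge(1-\epsilon)^2\ge1-2\epsilon$. Let $\xi\df\Sigma+3$. Since
$\E^{\xi F_t}\le1+\E^\xi F_t$, it follows from \eqref{E-DV} that
\begin{equation*}
\xi(1-2\epsilon)\,\le\,H^0(t)+\E^{\xi}\,\Exp F_t(X^0)\,.
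\end{equation*}
Averaging over $t$ and using \eqref{PL3.3C}, we get
$\xi(1-2\epsilon)\le\xi-1+\E^\xi T\epsilon/N$, that is,
\begin{equation*}
\epsilon\,\ge\,\epsilon_0\,\df\,\bigl(2\xi+\E^\xi T/N\bigr)^{-1}\,.
\end{equation*}

\emph{Step 3: iteration.}
The starting points were arbitrary, so $K^\theta_{0,N+2}$ contracts total variation
distances by the factor $1-\epsilon_0$ whenever $\theta\ge N+3$. We now compose such
kernels, as in \cite{CV}. The interval $[0,t]$ contains $\lfloor t/(N+3)\rfloor$
consecutive blocks of length $N+3\le4N$, and at the start of each the remaining horizon
is at least $N+3$. Hence the distance in \eqref{EL3.3B} is at most
$\E^{\epsilon_0}\E^{-\epsilon_0t/(4N)}$. It remains to note that $\epsilon_0\le1/6$ and
$\epsilon_0/(4N)=\gamma$.
\end{proof}

We can now state the lower bound.

\begin{theorem}\label{T3.1}
Consider \eqref{E-sde} in a convex $C^{2,1}$ domain $D\subset\RR^d$, $d\ge1$, of
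diameter at most $R$. Let $v\in\Usm$, let $S=S(b,\lambda_v,R)$ be as in \eqref{E-S},
and put
\begin{equation*}
\underline\gamma\,\df\,R^{-2}(1+S)\,\E^{-S-14}\,.
\end{equation*}
Then $\gamma_v\ge\underline\gamma$, and for all $x\in D$ and $t>0$,
\begin{equation*}
\tv{\widetilde P^v_t(x,\cdot)-\tilde\mu_v}\,\le\,2\E^{-\underline\gamma t}\,,\qquad
\tv{\Prob^v_x(X_t\in\cdot\,|\,t<\tau)-\alpha_v}\,\le\,2\E^{-\underline\gamma t}\,.
\end{equation*}
\end{theorem}

\begin{proof}
Take $N=1+S$. By \eqref{EL3.1B} and the Cauchy--Schwarz inequality, \eqref{EL3.3A}
holds with $a=\sqrt{2\lambda}+\sqrt{4G/N}$. Since $4bk=S^2$ and $2b\le S$, we have
$b^2(1+k)\le S^2(1+S)/4$. Consequently
\begin{equation*}
4b(b+a)\,=\,S^2+4b\sqrt{\frac{80(1+k)}{1+S}}\,\le\,S^2+18S\,,
\end{equation*}
and Lemma~\ref{L3.3} applies with $\Sigma=S+9$. As $8(1+S)^2(S+12)\le\E^{S+12}$, the
resulting rate satisfies
\begin{equation*}
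\frac1\gamma\,=\,8(1+S)(S+12)+\frac{4\,\E^{S+12}}{S+10}
\,\le\,\frac{5\,\E^{S+12}}{1+S}\,\le\,\frac{1}{\underline\gamma}\,.
\end{equation*}
For $t'>t$ we have $K^{t'}=K^{t'}_{0,t'-t}K^t$, so $K^{t'}(x,\cdot)$ is a mixture of
the measures $K^t(y,\cdot)$. Thus
$\norm{K^t(x,\cdot)-K^{t'}(x,\cdot)}_{\mathsf{TV}}\le2\E^{-\underline\gamma t}$.
Letting $t'\to\infty$ gives the two estimates, and Lemma~\ref{L3.2} gives the bound on
$\gamma_v$.
\end{proof}

\begin{remark}
The function $(1+S)\E^{-S}$ is decreasing. By Lemma~\ref{L2.1}, the theorem therefore
holds uniformly over $v\in\Usm$ with $S=2R\sqrt{b(2b+\sqrt{2\lambda_\circ})}$. For an
interval of length $R$ we have $\sqrt{2\lambda_\circ}=\pi/R$, and the rate depends only
on $b$ and $R$. The next section shows that this fails already in the plane.
\end{remark}

\section{Sharpness of the exponent}\label{S4}

Let $\Gamma_d(b,\lambda,R)$ be the infimum of $\gamma_v$ over all convex $C^{2,1}$
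domains in $\RR^d$ of diameter at most $R$, and all Borel drifts with $\abs{m_v}\le b$
and $\lambda_v\le\lambda$. In this section $b>0$ and $S=S(b,\lambda,R)$. By
Theorem~\ref{T3.1},
\begin{equation}\label{E-low}
\Gamma_d(b,\lambda,R)\,\ge\,R^{-2}\,\E^{-S-14}\qquad\forall\,d\ge1\,.
\end{equation}
By Lemma~\ref{L3.2}, an upper bound on $\Gamma_d$ limits the rate in both estimates of
that theorem, whatever prefactor is allowed.

\subsection{A tube with two wells}
We use a thin tube. Near its two ends the control pushes toward the axis, and in
between it pushes toward the wall. The idea is as follows. If the cross-section has
high dimension and Brownian exit rate $k^2/2$, these two actions change the rate to
about $(k-b)^2/2=\lambda$ and $(k+b)^2/2$. The difference $2bk$ acts as a potential
barrier, and the tunneling exponent over a length $R$ is $R\sqrt{4bk}=S$.

To make this precise, let $n=d-1\ge1$, write $x=(x_1,y)\in\RR\times\RR^n$, and let
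$B_\rho\subset\RR^n$ be the centered ball of radius $\rho$. For $\beta\in\RR$ define
\begin{equation}\label{E-Lam}
\Lambda(\beta)\,\df\,\min\,\biggl\{\frac12\int_{B_\rho}
\Bigl\lvert\nabla g+\beta g\frac{y}{\abs y}\Bigr\rvert^2\,\D y\,\colon
g\in H^1_0(B_\rho)\,,\ \norm{g}_{L^2}=1\biggr\}\,.
\end{equation}
This is the exit rate from $B_\rho$ under the drift $-\beta y/\abs y$.

\begin{lemma}\label{L4.1}
Let $0<\epsilon\le1/10$, $0<\rho\le\epsilon^2/2$ and $b'\df(1-\epsilon)b$. Suppose that
\begin{equation*}
\omega^2\,=\,2\bigl(\Lambda(-b')-\Lambda(b')\bigr)-\pi^2\epsilon^{-2}
\end{equation*}
for some $\omega>0$. Then there are a smooth convex domain in $\RR^d$ of diameter at
most $1$ and a gradient drift with $\abs{m_v}\le b$ such that
\begin{equation*}
\lambda_v\,\le\,\Lambda(b')+\tfrac12\pi^2\epsilon^{-2}\,,\qquad
\gamma_v\,\le\,2\epsilon^{-2}\,\E^{-(1-9\epsilon)\omega}\,.
\end{equation*}
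\end{lemma}

\begin{proof}
Put $L\df\frac12-2\rho$. Choose a smooth, even, convex function $\zeta$ which vanishes
on $[-L,L]$ and has $\zeta(L+\rho)=1$. The domain
$D\df\{\rho^{-2}\abs y^2+\zeta(x_1)<1\}$ is smooth and convex, and its diameter is at
most $2(L+\rho)+2\rho=1$. Let $\beta(x_1)$ equal $-b'$ for $\abs{x_1}\le L-2\epsilon$
and $b'$ for $\abs{x_1}\ge L-\epsilon$, with linear interpolation in between. On $D$
set $V\df-\beta(x_1)\abs y$ and $m_v\df\nabla V$ a.e. Then
$\abs{m_v}\le b'+2b\rho/\epsilon\le b$.

The operator $-\Lg_v$ is self-adjoint in $L^2(D,\E^{2V}\D x)$. Multiplication by $\E^V$
makes it unitarily equivalent to the operator in $L^2(D)$ with quadratic form
\begin{equation*}
\mathcal E(g)\,\df\,\frac12\int_D\abs{\nabla g-g\nabla V}^2\,\D x\,,
\qquad g\in H^1_0(D)\,.
\end{equation*}
On $(L-\epsilon,L)\times B_\rho$, take as test function the product of
$\sin(\pi(L-x_1)/\epsilon)$ and the minimizer for $\Lambda(b')$. This gives the bound on
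$\lambda_v$.

Let $g$ be the normalized ground state of $\mathcal E$, which is even in $x_1$. For
$\abs{x_1}<L-2\epsilon$, expand $g=\sum_jc_j(x_1)e_j(y)$ in the orthonormal
eigenfunctions of the form in \eqref{E-Lam} with $\beta=-b'$. Their eigenvalues satisfy
$\Lambda_j\ge\Lambda(-b')$, and $c_j''=2(\Lambda_j-\lambda_v)c_j$. Therefore
$c_j(x_1)=c_j(0)\cosh(\omega_jx_1)$ with $\omega_j\ge\omega$. Let $M$ be the integral of
$g^2$ over $\{\abs{x_1}<\epsilon\}$. Compare it, term by term, with the integral over
the disjoint set $\{L-3\epsilon<\abs{x_1}<L-2\epsilon\}$. This gives
\begin{equation*}
M\,\le\,4\,\E^{-2(L-4\epsilon)\omega}(1-M)\,\le\,4\,\E^{-(1-9\epsilon)\omega}(1-M)\,.
\end{equation*}
Finally, let $\chi(x_1)\df\max\{-1,\min\{1,x_1/\epsilon\}\}$. The function $\chi g$ is
odd in $x_1$, hence orthogonal to $g$, and $\norm{\chi g}_{L^2}^2\ge1-M$. Testing the
eigenvalue equation against $\chi^2g$ shows that
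\begin{equation*}
\mathcal E(\chi g)-\lambda_v\norm{\chi g}^2_{L^2}
\,=\,\frac12\int_D(\chi')^2g^2\,\D x\,=\,\frac{M}{2\epsilon^2}\,.
\end{equation*}
The bound on $\gamma_v$ now follows from the min--max principle.
\end{proof}

\begin{theorem}\label{T4.1}
Let $\delta\in(0,1)$. For every sufficiently large $d$ there is $S_0=S_0(\delta,d)$
such that
\begin{equation*}
\E^{-S-14}\,\le\,R^2\,\Gamma_d(b,\lambda,R)\,\le\,\E^{-(1-\delta)S}
\end{equation*}
for all $b,\lambda,R>0$ with $\lambda\ge\delta b^2$ and $S\ge S_0$. The upper bound
holds even if only gradient drifts are allowed.
\end{theorem}

\begin{proof}
In view of \eqref{E-low}, only the upper bound needs proof. For $n\ge2$, integration by
parts turns the functional in \eqref{E-Lam} into
\begin{equation*}
\frac12\int_{B_\rho}\abs{\nabla g}^2\,\D y+\frac{\beta^2}2
-\beta\,\frac{n-1}2\int_{B_\rho}\frac{g^2}{\abs y}\,\D y\,.
\end{equation*}
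Put $q\df(n-1)/(2\rho)$. Since $\abs y<\rho$, it follows that
\begin{equation*}
\Lambda(-b')-\Lambda(b')\,\ge\,2b'q\,,\qquad
2\Lambda(b')\,\le\,2\Lambda(0)+b'^2-2b'q\,.
\end{equation*}
The number $\rho\sqrt{2\Lambda(0)}$ is the first positive zero of the Bessel function
$J_{n/2-1}$, which is asymptotic to $n/2$. Hence $2\Lambda(0)=(1+\eta_n)q^2$, where
$\eta_n$ depends only on $n$ and tends to $0$. Thus
$2\Lambda(b')\le(q-b')^2+\eta_nq^2$.

Let $\epsilon\df\delta/20$ and $k\df b+\sqrt{2\lambda}$, so that
$k^2\le(4+2/\delta)\lambda$. Fix any $n\ge2$ with
$\abs{\eta_n}(4+2/\delta)\le\epsilon$, and choose $\rho$ so that $q=(1-\epsilon)k$.
Since $k\ge S/2$, we have $\rho\to0$ and $\lambda\to\infty$ as $S\to\infty$, uniformly
over the admissible parameters. So for large $S$, Lemma~\ref{L4.1} applies with
\begin{equation*}
\omega^2\,\ge\,(1-\epsilon)^2S^2-\pi^2\epsilon^{-2}\,,\qquad
2\lambda_v\,\le\,2(1-\epsilon)^2\lambda+\epsilon\lambda+\pi^2\epsilon^{-2}
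\,\le\,2\lambda\,.
\end{equation*}
As $(1-9\epsilon)(1-\epsilon)>1-\delta/2$, we get $\gamma_v\le\E^{-(1-\delta)S}$ for
large $S$.
\end{proof}

\subsection{The planar case}
In the proof of Theorem~\ref{T3.1} we bounded the mean of $\abs{w}$ by its root mean
square. In a thin planar domain this loses a factor $2/\pi$, as we now show.

\begin{lemma}\label{L4.2}
Fix $b>0$ and $\epsilon\in(0,1)$. Consider a sequence of convex $C^{2,1}$ domains in
$\RR^2$ with diameters in $[\frac12,1]$, and drifts with $\abs{m_v}\le b$, along which
$\lambda_v\to\infty$. Then \eqref{EL3.3A} holds with $N=1$ and
\begin{equation*}
a\,=\,\Bigl(\frac{2}{\pi(1-\epsilon)}+o(1)\Bigr)\sqrt{2\lambda_v}\,.
\end{equation*}
\end{lemma}

\begin{proof}
Let $2\rho$ be the minimal width of $D$. Choose coordinates in which
$D\subset\{\abs{x_2}<\rho\}$, and put $k_0\df\pi/(2\rho)$. The set
$\overline D-\overline D$ contains the centered disk of radius $2\rho$, so $\overline D$
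has a vertical chord of length $2\rho$. The horizontal width of $D$ is at least the
vertical one, hence at least $1/(2\sqrt2)$. So some point of $\overline D$ lies at
distance at least $1/6$ from the line of the chord. For every $s\in(0,1)$, the triangle
spanned by this point and the chord contains a rectangle with sides $s/6$ and
$2(1-s)\rho$. Domain monotonicity gives
\begin{equation*}
k_0^2\,\le\,2\lambda_\circ\,\le\,(1-s)^{-2}k_0^2+36\pi^2s^{-2}\,.
\end{equation*}
Together with Lemma~\ref{L2.1}, this shows that $k_0\to\infty$ and
$2\lambda_v=(1+o(1))k_0^2$. Since $G=O(k_0)$, we deduce from \eqref{EL3.1B} that
\begin{equation}\label{PL4.2A}
\norm{w}^2_{[r,r+1]}\,\le\,\bigl(1+o(1)\bigr)k_0^2\,,
\end{equation}
uniformly over $r\in[1,2]$ and over all conditioned processes with horizon at least $4$.

Let $k_1\df(1-\epsilon)k_0$ and $\eta\df\frac\pi2\epsilon k_1$. Let $f$ be an even
function on $[-\rho,\rho]$ with
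\begin{equation*}
f'(y)\,=\,\eta-k_1\tan\bigl(k_1y+\arctan\tfrac{\pi\epsilon}2\bigr)\,,
\qquad0\le y\le\rho\,.
\end{equation*}
The argument of the tangent is at most
$(1-\epsilon)\frac\pi2+\arctan\frac{\pi\epsilon}2<\frac\pi2$, and $f'(0)=0$. Hence
$f\in C^2[-\rho,\rho]$, $\sup\abs{f'}=O(k_0)$, the oscillation of $f$ is $O(1)$, and
\begin{equation*}
f''+\bigl(\abs{f'}+\eta\bigr)^2\,=\,-k_1^2\,.
\end{equation*}
For any vector $w=(w_1,w_2)$, the inequality
$(\abs{f'}+\eta)\abs w\le\frac12\abs w^2+\frac12(\abs{f'}+\eta)^2$ therefore gives
\begin{equation}\label{PL4.2B}
\eta\abs w\,\le\,\tfrac12\abs w^2-\tfrac12k_1^2-\bigl(\tfrac12f''+w_2f'\bigr)\,.
\end{equation}
Apply \eqref{PL4.2B} along a conditioned process, with $f$ evaluated at its second
coordinate, integrate over $[r,r+1]$, and take expectations. By It\^o's formula, the
contribution of the last bracket is bounded in absolute value by the oscillation of $f$
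plus $b\sup\abs{f'}$, which is $O(k_0)$. By \eqref{PL4.2A} we obtain
\begin{equation*}
\eta\,\Exp\int_r^{r+1}\abs{w_t}\,\D t\,\le\,\tfrac12(k_0^2-k_1^2)+o(k_0^2)
\,\le\,\bigl(\epsilon+o(1)\bigr)k_0^2\,.
\end{equation*}
Dividing by $\eta$ gives the assertion.
\end{proof}

The tube of Lemma~\ref{L4.1} shows that the improved bound is the right one.

\begin{theorem}\label{T4.2}
For all $b>0$ and $R>0$,
\begin{equation*}
\lim_{\lambda\to\infty}\,\frac{-\log\Gamma_2(b,\lambda,R)}{S(b,\lambda,R)}
\,=\,\sqrt{\frac2\pi}\,.
\end{equation*}
In particular, in planar convex domains the gap $\gamma_v$ admits no positive lower
bound in terms of $b$ and $R$ alone.
\end{theorem}

\begin{proof}
For $n=1$ the functional in \eqref{E-Lam} equals
$\frac12\int(g')^2\,\D y+\frac12\beta^2-\beta g(0)^2$. At $\beta=0$ its minimizer is
$\rho^{-1/2}\cos(\pi y/(2\rho))$. Rescaling to $(-1,1)$ and applying first order
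perturbation theory in the parameter $\beta\rho$, we get
\begin{equation*}
\Lambda(\beta)\,=\,\frac{\pi^2}{8\rho^2}-\frac\beta\rho+O(\beta^2)
\qquad\text{as }\beta\rho\to0\,.
\end{equation*}
Fix $\epsilon\in(0,\frac1{10}]$ and choose $\rho$ with
$\pi/(2\rho)=(1-\epsilon)\sqrt{2\lambda}$. For large $\lambda$, Lemma~\ref{L4.1}
provides an example with $\lambda_v\le\lambda$ and
\begin{equation*}
\omega^2\,=\,\frac{4b'}\rho+O(1)\,=\,\frac2\pi(1-\epsilon)^2S^2+O(1)\,.
\end{equation*}
Since $\epsilon$ is arbitrary, the lower limit is at least $\sqrt{2/\pi}$.

For the converse, take any sequence of admissible domains and drifts with
$\lambda\to\infty$. We must show that $\limsup(-S^{-1}\log\gamma_v)\le\sqrt{2/\pi}$,
and we may pass to subsequences. If $\lambda_v$ stays bounded, or if the diameters are
at most $\frac12$, then Theorem~\ref{T3.1} bounds the upper limit by
$\frac12<\sqrt{2/\pi}$. In the remaining case Lemma~\ref{L4.2} applies. By
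Lemmas~\ref{L3.2} and~\ref{L3.3}, and since $\lambda_v\le\lambda$,
\begin{equation*}
-\log\gamma_v\,\le\,2\sqrt{b(b+a)}+O(1)
\,\le\,\biggl(\sqrt{\frac{2}{\pi(1-\epsilon)}}+o(1)\biggr)S\,.
\end{equation*}
Letting $\epsilon\searrow0$ finishes the proof.
\end{proof}

\end{document}
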